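\documentclass[11pt]{elsarticle}
\usepackage[paper=letterpaper,centering,margin=1.3in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,bm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand\norm[1]{\left\|#1\right\|}
\newcommand\abs[1]{\left|#1\right|}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\calE{\mathcal{E}}
\newcommand\calA{\mathcal{A}}
\newcommand\calP{\mathcal{P}}
\newcommand\calO{\mathcal{O}}
\newcommand\bbm{\mathbf{m}}
\newcommand\bby{\mathbf{y}}
\newcommand\bpi{\bm{\pi}}
\newcommand\KL{\mathrm{KL}}
\newcommand\Bin{\mathrm{Bin}}
\newcommand\Reg{\mathrm{Reg}}

\title{Discrete Mean Field Games with Partial Information:\\
Necessary and Sufficient Conditions for Convergence in Discrete Time}
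\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $N$-player games in discrete time with finitely many states and actions, Lipschitz transition probabilities, continuous costs and a fixed discount factor. Players learn about the population distribution through a public signal and conditionally i.i.d.\ private signals, whose laws are arbitrary and may depend on $N$. We determine exactly which signals make the mean field description valid in every such game. A first necessary and sufficient condition characterizes the signals under which each player is negligible, so that she cannot be punished. A second one characterizes those under which all approximate equilibria converge, along subsequences, to mean field equilibria. Each condition involves the number of steps that an explicit scalar recursion needs to go from $1/N$ to $1$. When a condition holds, it covers asymmetric strategies with unlimited memory. When it fails, we build a game with hidden states and population-dependent transitions that has exact equilibria violating the conclusion. For instance, under private Gaussian noise of size $\sigma_N\le1/2$, convergence holds in every game if and only if $\sigma_N=N^{-o(1)}$, and players are negligible in every game if and only if $\sigma_N\sqrt N\to\infty$.
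\end{abstract}

\maketitle

\section{Introduction}

The theory of mean field games, founded by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, assumes that a member of a large population may treat the behavior of the others as independent of her own. Whether the $N$-player game supports this assumption depends on what the players observe. Doncel, Gast and Gaujal \cite{DGG} examined the two extreme cases for games with finitely many states. They proved, in continuous time, that equilibria in \emph{local} strategies, which ignore the population, converge to mean field equilibria. They also showed, in continuous and in discrete time, that convergence can fail when the population is seen exactly, because one deviation can then be punished. They left open the problem of characterizing the classes of strategies for which convergence holds, and pointed to incomplete information as a likely source of such classes. Here we solve this problem in their discrete time (synchronous) model, for the classes of strategies defined by anonymous signals.

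Most work on the convergence problem keeps full information and restricts the game. A smooth solution of the master equation gives convergence of the Markov equilibria on a finite horizon \cite{CDLL,BC,CP}. For non-degenerate diffusions, Lacker \cite{Lacker} proved that closed-loop equilibria converge to \emph{weak} mean field equilibria, whose flow may be random. With ergodic costs, punishments can survive in the limit \cite{CR}.

Restrictions on information have mainly been studied in repeated games, under the name of \emph{anti-folk theorems}. Green \cite{Green} and Sabourian \cite{Sabourian} showed that punishments disappear if the law of a public signal is continuous in total variation with respect to the population distribution. Other sufficient conditions appear in \cite{LP,FLP,AS}. Sugaya and Wolitzky \cite{SW} obtain an impossibility theorem and a near converse for repeated games with independent player-level noise, by comparing the discount rate with a channel capacity. The closest result to ours is due to Pai, Roth and Ullman \cite{PRU}, who allow private signals. They require that one player have little effect on the \emph{joint} law of all signals. This is sufficient but far from necessary. It already fails when everybody observes one randomly drawn player. To our knowledge, no necessary and sufficient condition was known for general private signals.

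Our first contribution is such a condition (Theorem~\ref{th:neg}). We allow one public signal and conditionally i.i.d.\ private signals, with no regularity at all. The condition is built from a yes/no poll. Move a fraction $r$ of the population, ask every player one question about her signal, and record how far the answers can move \emph{beyond their own sampling noise}. Iterate this map, starting from one player, that is, from $r=1/N$. Players are negligible in every game if and only if the number of iterations needed to reach the whole population tends to infinity. Thus no use of memory, randomization or asymmetric roles can make a player pivotal when a chain of polls cannot.

Our second contribution concerns convergence to mean field equilibria in the sense of \cite{DGG}, where the flow is deterministic (Theorem~\ref{th:conv}). It holds in every game if and only if the public signal is asymptotically constant and the same iteration, now with no allowance for sampling noise, takes unboundedly many steps.

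The two conditions are easy to evaluate (Corollary~\ref{cor:table}), and they show that the amount of noise is a poor guide. Private Gaussian noise of size $N^{-0.49}$ makes players negligible in every game, while private uniform noise of the much larger size $N^{-0.01}$ does not. The Gaussian threshold is $N^{-1/2}$, although one player moves the distribution by only $1/N$. Between these two scales nobody can see a deviation, but the population can detect it collectively. We show that this also happens in ordinary repeated games, for approximate equilibria and patient players (Theorem~\ref{th:rep}).

The proof of sufficiency in Theorem~\ref{th:neg} splits the effect of a deviation on each other player into two parts. One is handled by coupling, as in propagation of chaos. The other is absorbed by a change of measure, in the spirit of \cite{FLP,AS,Lacker}. Neither method is enough alone. The product formula used to eliminate private histories is the rectangle property of communication protocols (see \cite{BJKS}). The counter-examples are related to contagious punishments \cite{Kandori,Ellison} and to rumor spreading under noise, where $\Omega(N)$ noisy samples per agent are known to be needed to spread one agent's bit \cite{BFKN}.

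Our conditions describe the signals that are safe for \emph{all} games, so a particular game may converge when they fail. The general counter-examples use hidden states, a group of indifferent players, and the explicit interactions of \cite{DGG}, meaning transitions that depend on the population. We do not treat continuous time, nor private signals correlated through an unobserved shock.

Section~\ref{sec:model} presents the model and the first theorem, and Section~\ref{sec:conv} the second one. Each contains the corresponding proof of sufficiency. Necessity is proved in Section~\ref{sec:ce}. Section~\ref{sec:ex} deals with standard signals and repeated games, and Section~\ref{sec:finite} with finite horizons.

\section{Synchronous Games with Partial Information}
\label{sec:model}

\subsection{Notations and Definitions}

For a finite set $\calE$, let $\calP(\calE)$ be the set of probability vectors on $\calE$, and $\calP_N(\calE)$ the subset of those whose entries are multiples of $1/N$. We use the total variation distance $\norm{m-m'}=\frac12\sum_i\abs{m_i-m'_i}$, so that moving one player is a step of length $1/N$. A finite set $\calO$ of \emph{labels}, with $d=\abs{\calO}\ge2$, is fixed throughout.

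\paragraph{\bf Games}
A game is a tuple $(\calE,\calA,P,m_0,c,\delta,\ell)$. The sets $\calE$ of states and $\calA$ of actions are finite, and $\delta\in(0,1)$. When the population distribution is $m$, a player in state $i$ who plays $a$ pays $c_{i,a}(m)$ and moves to $j$ with probability $P_{ija}(m)$. The map $\ell:\calE\to\calO$ gives the visible part of a state, and $\ell m$ denotes the image of $m$. All games satisfy the assumption of \cite{DGG}:
\begin{itemize}
\item[(A1)] Each $P_{i\cdot a}(m)$ is $L$-Lipschitz in $m$ for some $L$, and each $c_{i,a}(m)$ is continuous in $m$.
\end{itemize}
In the $N$-player game, $X_n(t)$ and $A_n(t)$ are the state and action of Player~$n$, and $M(t)\in\calP_N(\calE)$ is the empirical distribution of the states. Initial states are deterministic and arbitrary, subject to $M(0)\to m_0$. Given the past and the actions, players move independently.

\paragraph{\bf Signals}
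An \emph{observation structure} is a sequence $(K_N,H_N)$ of Markov kernels from $\calP_N(\calO)$ to standard Borel spaces. At time $t$, before playing, everybody sees a public signal $Y(t)$ with law $H_N(\ell M(t),\cdot)$, and each player sees a private signal with law $K_N(\ell M(t),\cdot)$. These $N+1$ signals are conditionally independent given the past. Constant signals reveal nothing about the population. At the other extreme, if $\ell$ is one-to-one and $K_N(x,\cdot)$ is the Dirac mass at $x$, all the Markov strategies of \cite{DGG} are available.

\paragraph{\bf Strategies}
A strategy is any measurable randomized rule that selects an action from the player's own states, past actions and signals. Under a profile $\bpi=(\pi^1,\dots,\pi^N)$, the cost of Player~$n$ is
\[
V_n^N(\bpi)=\E\sum_{t\ge0}\delta^tc_{X_n(t),A_n(t)}(M(t)).
\]
The profile is an $\varepsilon$-equilibrium if $V_n^N(\bpi)\le V_n^N(\pi',\bpi^{-n})+\varepsilon$ for all $n$ and all strategies $\pi'$. It is an \emph{exact} equilibrium if $\varepsilon=0$. By a \emph{sequence of approximate equilibria} we mean $\varepsilon_N$-equilibria $\bpi_N$, given for infinitely many $N$, with $\varepsilon_N\to0$.

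\paragraph{\bf Test player}
Let the game run under $\bpi$ and add a \emph{test player} who is not counted in $M(t)$. She starts at $X_n(0)$, sees the public signals and her own private signals, and has the same transitions and costs as the others. Let $W_n^N(\pi',\bpi)$ be her cost when she uses $\pi'$. The \emph{mean field regret} of $\bpi$ is
\[
\Reg^N(\bpi)=\max_n\Big[W_n^N(\pi^n,\bpi)-\inf_{\pi'}W_n^N(\pi',\bpi)\Big].
\]
Zero regret means that each strategy is optimal against the flow $M$ regarded as exogenous. This is the mean field equilibrium condition for a flow that may be random. In a repeated game it says that players are myopic, which is the usual conclusion of an anti-folk theorem.

\paragraph{\bf Amplification time}
For $r>0$ and $\alpha>0$, define
\begin{align*}
\omega_N(r)&=\sup\big[K_N(x,B)-K_N(y,B)\big],\\
\omega_N^\alpha(r)&=\max\Big\{0,\ \sup\Big[K_N(x,B)-K_N(y,B)-\alpha\sqrt{K_N(x,B)/N}\Big],\\
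&\hspace{5.3em}\sup\big[H_N(x,B)-H_N(y,B)-\alpha\big]\Big\}.
\end{align*}
The suprema run over events $B$ and over $x,y\in\calP_N(\calO)$ with $\norm{x-y}\le r$. The terms multiplied by $\alpha$ bound the standard deviation of the fraction of players whose signal falls in $B$. Note that
\begin{equation}\label{eq:compare}
\omega_N(r)\le\omega_N^\alpha(r)+\alpha/\sqrt N .
\end{equation}

\begin{definition}
Let $\omega\ge0$ be non-decreasing and let $F(r)=2r+\omega(r)$. The \emph{amplification time} $\tau_N(\omega)$ is the least $k$ such that the $k$-th iterate satisfies $F^k(1/N)\ge1$.
\end{definition}

The term $2r$ accounts for the spreading of a perturbation through the Lipschitz transitions. When $\omega=0$, the amplification time is $\lceil\log_2N\rceil$.

\subsection{When Are Players Negligible?}

\begin{theorem}\label{th:neg}
For any observation structure, the following are equivalent.
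\begin{itemize}
\item[(i)] $\tau_N(\omega_N^\alpha)\to\infty$ for every $\alpha>0$.
\item[(ii)] In every game satisfying (A1),
\[
\sup_{n,\bpi,\pi'}\abs{V_n^N(\pi',\bpi^{-n})-W_n^N(\pi',\bpi)}\to0 .
\]
\item[(iii)] In every game satisfying (A1), every sequence of approximate equilibria satisfies $\Reg^N(\bpi_N)\to0$.
\end{itemize}
If (i) fails, there is a game satisfying (A1) that has, for infinitely many $N$, an exact equilibrium with regret at least $1$ and with average cost at most half the (positive) cost of any mean field equilibrium.
\end{theorem}

Mean field equilibria are recalled in Section~\ref{sec:conv}. Applying (ii) to $\pi^n$ and to $\pi'$ gives (iii). We now prove that (i) implies (ii). The last assertion, which closes the cycle, is proved in Section~\ref{sec:ce}.

\subsection{Proofs}

We drop the index $N$ from kernels and moduli. Fix a game, a horizon $T$ and $\alpha\in(0,1]$. Constants $C$ depend only on the game and on $T$. In particular, they do not depend on $N$, on $\alpha$ or on the strategies.

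\begin{lemma}\label{lem:iter}
Let $\omega\ge0$ be non-decreasing (and depend on $N$), with $\tau_N(\omega)\to\infty$. Set $r_0=1/N$ and $r_{t+1}=(r_t+\omega(r_t))/\alpha$. Then $r_t\to0$ for each fixed $t$. If $\omega=\omega_N$, the same holds with $r_0=N^{-1/2}$.
\end{lemma}

\begin{proof}
Since $F(r)\ge2r$, we have $F^s(1/N)\le2^{s+1-\tau_N(\omega)}$ for $s<\tau_N(\omega)$. If $2^j\ge1/\alpha$, then $F^{j+1}(r)\ge(r+\omega(r))/\alpha$, so that $r_t\le F^{(j+1)t}(r_0)$. This gives the first claim.

Now let $\omega=\omega_N$, $r\ge1/N$ and $\lambda\ge1$. Two points of $\calP_N(\calO)$ at distance at most $\lambda r$ are joined by at most $\lceil\lambda rN/\lfloor rN\rfloor\rceil\le3\lambda$ steps of length at most $r$. Hence $F(\lambda r)\le3\lambda F(r)$, and by induction $F^s(\lambda r)\le3^s\lambda F^s(r)$. Suppose that some iterate of $F$ at $N^{-1/2}$ does not tend to $0$. Then, for a fixed $s$ and infinitely many $N$, $F^s(N^{-1/2})\ge1$. Taking $\lambda=\sqrt N$ gives $F^s(1/N)\ge3^{-s}N^{-1/2}$. So $F^{3s}(1/N)\ge N^{-1/2}$ and $\tau_N(\omega)\le4s$, a contradiction.
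\end{proof}

\subsubsection{Eliminating the Private Histories}

Let $\bbm=(m(s))$ be a deterministic sequence in $\calP_N(\calE)$ and $\bby=(y(s))$ a sequence of public signals. Let Player~$n$ follow her strategy alone, with public signals $y(s)$, private signals drawn from $K(\ell m(s),\cdot)$ and transitions $P(m(s))$. For a path $h=(i_0,\dots,i_t)$, let $p_n(h\mid\bbm,\bby)$ be the probability that her first states are $h$. It involves only the terms of index $s<t$.

In the $N$-player game, fix the state paths $h_1,\dots,h_N$ up to time $t$. This fixes their empirical flow $\bbm$, so the private signals and actions can be integrated out player by player. The joint law of the paths and of the public signals is therefore
\[
\prod_{s<t}H(\ell m(s),dy(s))\ \prod_{n=1}^Np_n(h_n\mid\bbm,\bby).
\]
Consequently, given all paths and public signals up to time $t$, the next states are independent, with laws
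\begin{equation}\label{eq:q}
q_n(j)=\frac{p_n(h_nj\mid\bbm,\bby)}{p_n(h_n\mid\bbm,\bby)} .
\end{equation}
By the same factorization, this remains true if we also condition on the history of a test player. It also remains true for $n\ne1$ if we condition on the whole history of Player~1.

Write $p_n(t)$ for the denominator of \eqref{eq:q} evaluated along the play. The conditional mean of $1/p_n(t+1)$ is at most $\abs\calE/p_n(t)$, and $p_n(0)=1$. Hence, under any profile,
\begin{equation}\label{eq:inverse}
\E\big[1/p_n(t)\big]\le\abs\calE^t .
\end{equation}
This bound will compensate for conditioning on unlikely paths.

\subsubsection{Splitting the Effect of a Perturbation}

In the next two lemmas, $r\ge1/N$ and $u=r+\omega^\alpha(r)$. The sequences $\bbm,\bbm'$ satisfy $\norm{m(s)-m'(s)}\le r$ at all relevant times, and the player and $\bby$ are fixed.

\begin{lemma}\label{lem:path}
Let $h$ be a path with at most $T$ transitions, $p=p_n(h\mid\bbm,\bby)$ and $p'=p_n(h\mid\bbm',\bby)$. There is a constant $C_0\ge1$, depending only on the game and on $T$, such that
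\[
\abs{p-p'}\le C_0u+C_0\alpha\sqrt{p/N}.
\]
\end{lemma}

\begin{proof}
For a measurable $f$ with values in $[0,1]$, write $K(x,f)$ for its mean. Apply the definition of $\omega^\alpha$ to the events $\{f>v\}$, integrate over $v\in[0,1]$ and use Jensen's inequality. For $\norm{x-y}\le r$ this gives
\begin{equation}\label{eq:test}
K(x,f)-K(y,f)\le\omega^\alpha(r)+\alpha\sqrt{K(x,f)/N}.
\end{equation}
Pass from $\bbm$ to $\bbm'$ by replacing, one at a time, the at most $T$ transition kernels and $T$ signal kernels. Let $p^*$ be the largest probability of $h$ met on the way. Replacing a transition kernel changes the probability by at most $Lr$. As a function of the kernel of one signal, the probability has the form $K(x,f)$, so \eqref{eq:test} applies. Thus $\abs{p-p'}$ and $p^*-p$ are both at most $Cu+T\alpha\sqrt{p^*/N}$.

Since $T\sqrt{p^*/N}\le p^*/2+T^2/(2N)$ and $1/N\le u$, we get $p^*\le2p+Cu$. Therefore $\sqrt{p^*/N}\le\sqrt{2p/N}+Cu$, and the claim follows.
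\end{proof}

\begin{lemma}\label{lem:split}
Let $h$ be a path with fewer than $T$ transitions, whose probabilities $p$ and $p'$ under $\bbm$ and $\bbm'$ are positive. Let $q$ and $q'$ be the corresponding laws \eqref{eq:q}. There is a probability vector $\tilde q$ such that
\[
\norm{\tilde q-q'}\le\frac{Cu}{p'},\qquad\KL(\tilde q\mid q)\le\frac{C\alpha^2}{Np'},
\]
where $\KL$ is the relative entropy.
\end{lemma}

\begin{proof}
If $p'\le8\abs\calE C_0^2u$, take $\tilde q=q$. Assume the contrary, and let $p_j,p_j'$ be the probabilities of the path $hj$. Let $e_j$ be $p_j'-p_j$ truncated at $\pm C_0\alpha\sqrt{p_j/N}$. Put $\tilde p_j=p_j+e_j$, $\tilde p=\sum_j\tilde p_j$ and $\tilde q(j)=\tilde p_j/\tilde p$.

The number $\tilde p_j$ lies between $p_j$ and $p_j'$, and it vanishes if $p_j=0$. Lemma~\ref{lem:path} gives $|\tilde p_j-p_j'|\le C_0u$. Hence $\abs{\tilde p-p'}\le p'/8$ and
\[
\norm{\tilde q-q'}\le\frac1{p'}\sum_j|\tilde p_j-p'_j|\le\frac{Cu}{p'} .
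\]
Next, $\abs{\tilde p-p}\le C_0\sqrt{\abs\calE pu}\le p/4+\abs\calE C_0^2u\le(p+\tilde p)/4$. So $3/5\le p/\tilde p\le5/3$ and $p\ge p'/2$. Relative entropy is bounded by the $\chi^2$ divergence, which is the variance under $q$ of $\tilde q(j)/q(j)=(p/\tilde p)(1+e_j/p_j)$. Therefore
\[
\KL(\tilde q\mid q)\le\Big(\frac p{\tilde p}\Big)^2\sum_{j:\,p_j>0}\frac{e_j^2}{p\,p_j}\le\frac{C\alpha^2}{Np'} .\qedhere
\]
\end{proof}

\subsubsection{Proof of Sufficiency in Theorem~\ref{th:neg}}

Let Player~1 be the deviator. We build two systems on one probability space, up to time $T$. The primed system $(X',Y')$ will have exactly the law of the game under $(\pi',\bpi^{-1})$, and it includes the whole history of Player~1. The other system $(X,Y,Z)$ will have nearly the law of the game under $\bpi$, together with the history $Z$ of a test player who uses $\pi'$.

Call Player~$n$ \emph{matched} at time $t$ if $n\ne1$ and her two state paths agree up to $t$. Let $D(t)$ be the fraction of unmatched players. Then $D(0)=1/N$, and $\norm{M(s)-M'(s)}\le D(t)$ for $s\le t$. Let $r_t$ be the sequence of Lemma~\ref{lem:iter} for $\omega^\alpha$, with $r_0=1/N$, and put $u_t=r_t+\omega^\alpha(r_t)=\alpha r_{t+1}$.

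\textbf{Construction.} At time $t$, first draw $(Y(t),Y'(t))$ from a maximal coupling of $H(\ell M(t),\cdot)$ and $H(\ell M'(t),\cdot)$. Define
\[
\Omega_t=\{D(s)\le r_s\text{ and }Y(s)=Y'(s)\text{ for all }s\le t\}.
\]
Let $q_n,q_n'$ be the laws \eqref{eq:q} in the two systems. Then make the following draws, independently of each other given the past.
\begin{itemize}
\item On $\Omega_t$, for each matched player, draw $(X_n(t+1),X_n'(t+1))$ from a maximal coupling of $\tilde q_n$ and $q_n'$. Here $\tilde q_n$ is given by Lemma~\ref{lem:split} with $r=r_t$.
\item In all other cases set $\tilde q_n=q_n$. Draw $X_n(t+1)$ from $q_n$ and, if $n\ne1$, draw $X_n'(t+1)$ from $q_n'$.
\item The primed Player~1 and the test player draw their signal, action and next state from their true conditional laws. These draws are maximally coupled as long as the two histories agree.
\end{itemize}
The ratios \eqref{eq:q} stay well defined because $\tilde q_n\ll q_n$.

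\textbf{Laws of the two systems.} The primed system has the correct conditional laws at each step, so it has the announced law. In particular it satisfies \eqref{eq:inverse}. In the other system, the only error is that $\bigotimes_n\tilde q_n$ replaces $\bigotimes_nq_n$. We use the chain rule, and the convexity of relative entropy to remove the conditioning on the primed system. The relative entropy of the law of $(X,Y,Z)$ with respect to its true law is then at most
\[
\sum_{t<T}\sum_{n}\E\,\KL(\tilde q_n\mid q_n)\le\sum_{t<T}\sum_{n\ne1}\frac{C\alpha^2}N\,\E\big[1/p_n'(t)\big]\le C\alpha^2 .
\]
By Pinsker's inequality, these two laws are within $C\alpha$ in total variation.

\textbf{Distance between the two systems.} By Lemma~\ref{lem:split} and \eqref{eq:inverse},
\[
\E\big[D(t+1)\mathbf 1_{\Omega_t}\big]\le r_t+\frac1N\sum_{n\ne1}Cu_t\,\E\big[1/p_n'(t)\big]\le Cu_t=C\alpha r_{t+1}.
\]
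So $\Prob(\Omega_t,\ D(t+1)>r_{t+1})\le C\alpha$. When $D(t+1)\le r_{t+1}$, the next public signals differ with probability at most $\alpha+\omega^\alpha(r_{t+1})$. On $\Omega_t$, the primed Player~1 and the test player separate at step $t$ with probability at most $\omega_N(r_t)+Lr_t\le\alpha+\omega^\alpha(r_t)+Lr_t$, by \eqref{eq:compare}.

Under (i), Lemma~\ref{lem:iter} shows that $r_t$ and $\omega^\alpha(r_t)\le r_{t+1}$ tend to $0$. The event $\Omega_0$ has probability one. Hence, with probability at least $1-C\alpha-o(1)$, these two players have the same states and actions before time $T$, and their flows are within $r_T=o(1)$ of each other. Since $c$ is uniformly continuous,
\[
\limsup_N\ \sup_{n,\bpi,\pi'}\abs{V_n^N(\pi',\bpi^{-n})-W_n^N(\pi',\bpi)}\le C\alpha+\frac{2\delta^T\norm c_\infty}{1-\delta}.
\]
Let $\alpha\to0$ and then $T\to\infty$. \qed

\section{Convergence of Finite Games to Mean Field Games}
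\label{sec:conv}

Negligible players may still coordinate on a random flow. We now find when this too is excluded.

\subsection{Limits of Equilibria}

We recall the definitions of \cite{DGG}. A \emph{local} strategy $\pi$ plays $a$ in state $i$ at time $t$ with probability $\pi_{i,a}(t)$. It generates the flow
\[
m^\pi(0)=m_0,\qquad m^\pi_j(t+1)=\sum_{i,a}m_i^\pi(t)\pi_{i,a}(t)P_{ija}(m^\pi(t)).
\]
Let $V(\pi^0,\pi)$ be the discounted cost of a player with initial law $m_0$ who uses the local strategy $\pi^0$ against the flow $m^\pi$. The strategy $\pi$ is a \emph{mean field equilibrium} if $V(\pi,\pi)\le V(\pi^0,\pi)$ for all $\pi^0$. Its cost is $V(\pi,\pi)$.

We say that profiles $\bpi_N$ \emph{converge to} $\pi$ if, for every $t$, the empirical distribution of the pairs $(X_n(t),A_n(t))$ converges in probability to $(m_i^\pi(t)\pi_{i,a}(t))_{i,a}$. The average cost then converges to $V(\pi,\pi)$. The public signal is \emph{asymptotically constant} if there are points $s_N$ with $\min_xH_N(x,\{s_N\})\to1$.

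\begin{theorem}\label{th:conv}
For any observation structure, the following are equivalent.
\begin{itemize}
\item[(i)] The public signal is asymptotically constant and $\tau_N(\omega_N)\to\infty$.
\item[(ii)] In every game satisfying (A1), every sequence of approximate equilibria has a subsequence that converges to a mean field equilibrium.
\end{itemize}
If (i) fails, there is a game satisfying (A1) that has, for infinitely many $N$, an exact equilibrium in which $\lfloor N/(4d)\rfloor$ players make a choice that no mean field equilibrium makes.
\end{theorem}

\subsection{Proof of Sufficiency in Theorem~\ref{th:conv}}

On any fixed horizon, the public signal equals $s_N$ throughout with probability $1-o(1)$, uniformly over profiles. Replacing it by $s_N$ therefore preserves approximate equilibria and their limits. So we may assume that there is no public signal.

\textbf{A deterministic flow.} Given $\bpi_N$, we define $\mu(t)\in\calP_N(\calE)$ recursively, starting from $\mu(0)=M(0)$. Take $N$ independent auxiliary players. The $n$-th one starts at $X_n(0)$ and uses $\pi^n$, with signals $K(\ell\mu(s),\cdot)$ and transitions $P(\mu(s))$. The average of their laws at time $t$ depends only on $\mu(0),\dots,\mu(t-1)$. Let $\mu(t)$ be a nearest point of $\calP_N(\calE)$ to this average. By independence, their empirical distribution $\bar M(t)$ satisfies $\E\|\bar M(t)-\mu(t)\|\le C/\sqrt N$.

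\textbf{Coupling.} Couple each real player with her auxiliary copy, maximally at each step as long as their whole histories agree, and independently across players. Let $r_t$ be the sequence of Lemma~\ref{lem:iter} for $\omega_N$, with $r_0=N^{-1/2}$. Let $\Omega_t$ be the event that $\norm{M(s)-\mu(s)}\le r_s$ for all $s\le t$. On $\Omega_s$, a pair separates at step $s$ with probability at most $\omega_N(r_s)+Lr_s$. Thus, for $t<T$,
\[
\E\big[\norm{M(t+1)-\mu(t+1)}\mathbf 1_{\Omega_t}\big]\le\frac C{\sqrt N}+\sum_{s\le t}\big(\omega_N(r_s)+Lr_s\big)\le C\alpha r_{t+1}.
\]
It follows that $\Prob(\Omega_T)\ge1-C\alpha$. By Lemma~\ref{lem:iter}, and since $\alpha$ is arbitrary, $M(t)-\mu(t)\to0$ in probability. Moreover each player agrees with her copy before time $T$ with probability $1-o(1)$, uniformly in $n$.

Now let one player and her copy switch to a local strategy $\pi^0$, while $\mu$ is kept unchanged. This changes $\bar M(t)$ by at most $1/N$, so the same conclusions hold, uniformly in the identity of the deviator.

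\textbf{Identification of the limit.} Let $z^N_{i,a}(t)$ be the average probability that an auxiliary player is in state $i$ and plays $a$ at time $t$. Extract a subsequence along which $z^N(t)\to z(t)$ for all $t$, and put $m_i(t)=\sum_az_{i,a}(t)$. Then $\mu(t)\to m(t)$ and
\[
m_j(t+1)=\sum_{i,a}z_{i,a}(t)P_{ija}(m(t)).
\]
Define $\pi_{i,a}(t)=z_{i,a}(t)/m_i(t)$, with an arbitrary choice when $m_i(t)=0$. Then $m=m^\pi$. By the coupling and the law of large numbers, $\bpi_N$ converges to $\pi$, and
\[
\frac1N\sum_nV_n^N(\bpi_N)\to V(\pi,\pi),\qquad\frac1N\sum_nV_n^N(\pi^0,\bpi_N^{-n})\to V(\pi^0,\pi).
\]
Averaging the equilibrium inequalities over $n$ gives $V(\pi,\pi)\le V(\pi^0,\pi)$. \qed

\section{Equilibria May Not Converge When Amplification Is Fast}
\label{sec:ce}

We now prove necessity in both theorems. The plan is to chain the polls that appear in the amplification time. The obstacle is that the kernels have no regularity. A kernel may distinguish two exact distributions $x$ and $y$, whereas players who are warned independently can only display a random distribution. Lemma~\ref{lem:overlap} removes this obstacle. Throughout, $N$ is large and
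\[
\rho=\frac1{16d^2},\qquad\nu=\Big\lfloor\frac N{2d^2}\Big\rfloor .
\]

\subsection{A Family of Games}

The parameters are two integers $R$ and $t^*$ and a real $\Lambda>0$. The discount factor is arbitrary. Every state contains a clock, which runs from $0$ to $t^*+1$ and then stops, with no further cost. There are two permanent types of players.

\paragraph{\bf Workers}
There are $\lfloor N/(4d)\rfloor$ workers. A worker makes a single choice, at time $0$, which is recorded in her state. Her label is a prescribed function of the clock.

\paragraph{\bf Monitors}
The remaining $N'\ge7N/8$ players are monitors, and they pay no cost. The state of a monitor contains a label, three digits in $\{0,1/R,\dots,1\}$ and a flag in $\{0,1\}$. Her action sets her next label and digits. Let $S(m)$, $\Theta(m)$ and $G(m)$ be the population averages of the three digits, where workers count for zero unless stated otherwise. Let $U(m)$ be the mass of flagged monitors. The next flag of a monitor equals $1$ with probability
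\[
\min\big\{1,\ \Lambda(S(m)-\Theta(m))^+,\ \Lambda G(m)\big\}.
\]
These transitions are Lipschitz and do not depend on $N$.

\paragraph{\bf Alarms}
By deterministic actions, the monitors can give $\Theta$ and $G$ any values $\theta,g\in[0,N'/N]$ that are multiples of $1/(RN)$. We then speak of an \emph{alarm of size $g$}. It is \emph{off} if $S\le\theta$ and \emph{on} if $S\ge\theta+g$. If it is off, nobody is flagged in the next period. If it is on, the monitors are flagged independently with probability exactly $\min\{1,\Lambda g\}$.

\subsection{Amplifying an Alarm}

Let $x\ne y$ in $\calP_N(\calO)$ satisfy $\norm{x-y}\le\rho$, and put $\Delta=N\norm{x-y}$. Choose a label $o^*$ with $x_{o^*}\ge1/d$. For $z\in\{x,y\}$ and $o\ne o^*$, define the integer
\[
\mu_{z,o}=2\Delta+N(x_o-z_o)\in[\Delta,3\Delta].
\]
Note that $3\Delta\le\nu/2$. Let $J_z$ be the random distribution obtained from $z$ by moving $\Bin(\nu,\mu_{z,o}/\nu)$ players from $o^*$ to $o$, independently for each $o\ne o^*$. This is possible because $z_{o^*}\ge3/(4d)$.

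\begin{lemma}\label{lem:overlap}
There is $\gamma\in(0,1/(4d)]$, depending only on $d$, such that the laws of $J_x$ and $J_y$ both dominate $4\gamma$ times a common probability measure.
\end{lemma}

\begin{proof}
Let $1\le\mu\le\nu/2$ be an integer, and let $b(\cdot)$ be the mass function of $\Bin(\nu,\mu/\nu)$. Its mode is $\mu$, so Chebyshev's inequality gives $b(\mu)\ge3/(20\sqrt\mu)$. For $0\le i\le\sqrt\mu-1$,
\[
\frac{b(\mu+i+1)}{b(\mu+i)}=\frac{1-i/(\nu-\mu)}{1+(i+1)/\mu}\ge e^{-(3i+1)/\mu}.
\]
Hence $b(\mu+j)\ge3e^{-3/2}/(20\sqrt\mu)$ for $0\le j\le\sqrt\mu$.

For both values of $z$, the count $N(J_z)_o$ has mean $Nx_o+2\Delta$. It therefore takes each value $Nx_o+2\Delta+j$, with $0\le j\le\sqrt\Delta$, with probability at least $1/(60\sqrt\Delta)$. There are at least $\sqrt\Delta$ such values. So both laws dominate $60^{1-d}$ times the uniform measure on the same box.
\end{proof}

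\begin{lemma}\label{lem:relay}
Let $\alpha\in(0,1]$, $\eta\in(0,1/2]$ and $R\ge128/(\alpha^2\eta)$. Let $r\in[1/N,\rho]$ satisfy $\omega^\alpha(r)\ge r$. Suppose that at time $t$ there is an alarm of size $g$, with $\Lambda g\ge16d^2r$. For a suitable label of the workers, the monitors can produce at time $t+R+2$ an alarm of size at least $\omega^\alpha(r)/32$ such that:
\begin{itemize}
\item if the first alarm is off, the new one is off with probability at least $1-\eta$;
\item if the first alarm is on, the new one is on with probability at least $\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $x,y,B$ that achieve at least half of $\omega^\alpha(r)$. Let $\Phi$ be the kernel concerned, either $K$ or $H$. Put $p=\Phi(x,B)$, $q=\Phi(y,B)$ and $a=p-q$. Then $a\ge\omega^\alpha(r)/2\ge1/(2N)$. Moreover $a\ge\alpha\sqrt{p/N}$ if $\Phi=K$, and $a\ge\alpha$ if $\Phi=H$.

\textbf{Choice of a base point.} Consider the common measure of Lemma~\ref{lem:overlap}. If it gives mass at least $1/2$ to $\{J:\Phi(J,B)\ge(p+q)/2\}$, take $z=y$ and $B'=B$. Otherwise take $z=x$ and let $B'$ be the complement of $B$. In both cases, with $b=\Phi(z,B')$,
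\begin{equation}\label{eq:gap}
\Prob\big(\Phi(J_z,B')\ge b+a/2\big)\ge2\gamma .
\end{equation}
Also, Bernoulli variables with parameter $b$ or $b+a/2$ have variance at most $p$.

\textbf{Display.} The workers show $o^*$. Assign default labels to the monitors so that the label distribution of the whole population is exactly $z$. At least $N/(2d)$ monitors have default label $o^*$. Among them choose disjoint groups of size $\nu$, one for each $o\ne o^*$.

A member of group $o$ who is flagged at time $t+1$ replaces her default label by $o$ with probability $(\mu_{z,o}/\nu)/\min\{1,\Lambda g\}$. This ratio is at most $1$, because $3\Delta/\nu\le16d^2r\le\min\{1,\Lambda g\}$. All labels are held from time $t+2$ to time $t+R+1$. The displayed distribution is exactly $z$ if the first alarm is off, and it has the law of $J_z$ if that alarm is on.

\textbf{Poll.} Each monitor sets her first digit to the fraction of these $R$ periods in which her signal of type $\Phi$ fell in $B'$. Then $S=(N'/N)\bar S$. Given the displayed distribution, $\bar S$ is the mean of $RN'$ i.i.d.\ Bernoulli variables if $\Phi=K$, and of $R$ such variables if $\Phi=H$. When their parameter is $b$ or $b+a/2$, the variance of $\bar S$ is at most $2a^2/(R\alpha^2)$ in both cases.

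By Chebyshev's inequality, $\bar S\le b+a/8$ with probability at least $1-\eta$ when the parameter is $b$. By stochastic monotonicity, $\bar S\ge b+3a/8$ with probability at least $1-\eta$ whenever the parameter is at least $b+a/2$. By \eqref{eq:gap}, the latter inequality on $\bar S$ thus has probability at least $2\gamma(1-\eta)\ge\gamma$ when the first alarm is on.

Finally, the interval $\frac{N'}N[b+a/8,\,b+3a/8]$ has length at least $a/8$, and $1/(RN)\le a/32$. It therefore contains multiples $\theta'$ and $\theta'+g'$ of $1/(RN)$ with $g'\ge a/16$. These define the new alarm.
\end{proof}

\begin{proposition}\label{prop:chain}
Fix $\alpha\in(0,1]$, $\eta\in(0,1/2]$ and $k\ge1$, and let $F(r)=2r+\omega_N^\alpha(r)$. Suppose that, for infinitely many $N$, some $r_0\ge1/N$ satisfies $F^k(r_0)\ge1$. One can choose $R$, $\Lambda$, $t^*$ and the labels of the workers, independently of $N$, so that the following holds for infinitely many of these $N$. Given an alarm of size at least $r_0$ at time $1$, the monitors have strategies under which
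\begin{itemize}
\item $U(M(t^*))=0$ with probability at least $1-k\eta$ if the alarm is off;
\item $U(M(t^*))\ge7/8$ with probability at least $\gamma^k$ if it is on.
\end{itemize}
\end{proposition}

\begin{proof}
Take $R$ as in Lemma~\ref{lem:relay} and $\Lambda=16d^2\cdot96\cdot3^k$. Let $r_j=F^j(r_0)$, and let $k'\le k$ be the first index with $r_{k'}>\rho$. We construct alarms of sizes $g_j\ge r_j/(96\cdot3^j)$ for $j\le k'$. This inequality implies $\Lambda g_j\ge16d^2r_j$, and it holds for $j=0$.

Let $j<k'$. If $\omega^\alpha(r_j)<r_j$, then $r_{j+1}\le3r_j$ and we keep the same alarm. Otherwise $r_{j+1}\le3\omega^\alpha(r_j)$, and Lemma~\ref{lem:relay} gives a new alarm with $g_{j+1}\ge r_{j+1}/96$.

The last alarm satisfies $\Lambda g_{k'}\ge1$, so all monitors are flagged when it is on. Let $t^*$ be the period that follows it. The probability bounds come from at most $k$ applications of Lemma~\ref{lem:relay}. The number of applications and the list of labels $o^*$ range over a finite set, so they are constant along a subsequence.
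\end{proof}

\subsection{Proof of Necessity in Theorem~\ref{th:neg}}

Suppose that $\tau_N(\omega_N^\alpha)\le k$ for infinitely many $N$. As $\omega_N^\alpha$ is non-increasing in $\alpha$, we may take $\alpha\le1$. Put $\Gamma=4\gamma^{-k}$ and $\eta=1/(k\Gamma)$, and apply Proposition~\ref{prop:chain} with $r_0=1/N$.

At time $0$, a worker either \emph{works} or \emph{shirks}. A shirker counts for $1$ in $S$ at time $1$, and only then. The clock allows us to scale the stage costs so that the total discounted cost of a worker is
\[
\mathbf 1_{\{\text{she works}\}}+\Gamma S(M(1))+\Gamma U(M(t^*)).
\]
Consider the following profile. All workers work. At time $0$ the monitors set their first digit to $0$ and prepare an alarm with $\theta=0$ and $g=1/N$. They then follow Proposition~\ref{prop:chain}. The alarm is off if nobody shirks and on if somebody does.

A worker who works pays at most $1+\Gamma k\eta=2$ in expectation. If she shirks, she pays at least $\frac78\Gamma\gamma^k>2$. The signals of time $0$ do not change this comparison, since everybody else ignores them. Monitors are indifferent. So the profile is an exact equilibrium, and its average cost is at most $2/(4d)$.

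A test worker saves exactly $1$ by shirking, so the regret is at least $1$. For the same reason, all workers shirk in every mean field equilibrium. Each of them then pays at least $\Gamma/(4d)\ge4$, so the cost of that equilibrium is at least $4/(4d)$. \qed

\subsection{Proof of Necessity in Theorem~\ref{th:conv}}

We claim that it suffices to find a constant $\kappa>0$ and, for infinitely many $N$, strategies of the monitors that ignore the signals of time $0$ and for which $U=U(M(t^*))$ satisfies
\begin{equation}\label{eq:sun}
\Prob(U=0)\ge\kappa,\qquad\Prob(U\ge7/8)\ge\kappa .
\end{equation}
Indeed, give the workers three choices, none of which affects $U$. Their total costs are
\[
\text{hedge: }1,\qquad\text{low: }\tfrac3\kappa\big(U-\tfrac12\big)^+,\qquad\text{high: }\tfrac3\kappa\big(\tfrac12-U\big)^+ .
\]
Under \eqref{eq:sun}, hedging is strictly best, so we obtain an exact equilibrium in which all workers hedge. Against a deterministic flow, one of the other two choices is free. So no worker hedges in a mean field equilibrium.

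\textbf{Case 1: $\tau_N(\omega_N)\le k$ for infinitely many $N$.} Let $F(r)=2r+\omega_N(r)$ and $F_1(r)=2r+\omega_N^1(r)$. For $r\ge N^{-1/2}$, \eqref{eq:compare} gives $F_1(r)\ge F(r)/2$, and hence $F_1(F_1(r))\ge F(r)$. Thus $F_1^{2k}(N^{-1/2})\ge1$. Apply Proposition~\ref{prop:chain} with $\alpha=1$, $2k$ steps, $\eta=1/(4k)$ and $r_0=N^{-1/2}$.

At time $0$, each monitor sets her first digit to $0$ or $1$ by tossing a fair coin. The alarm has $\theta=\lceil N'/2\rceil/N$ and $g=\lceil\sqrt N\rceil/N$. It is off with probability at least $1/2$. By the central limit theorem, it is on with probability bounded away from $0$. This gives \eqref{eq:sun}.

\textbf{Case 2: the public signal is not asymptotically constant.} Then there is $\kappa\in(0,1/8]$ such that $\sup_s\min_xH_N(x,\{s\})\le1-2\kappa$ for infinitely many $N$. One of the following situations occurs infinitely often.

In the first one, some $H_N(x,\cdot)$ has no atom of mass larger than $1-2\kappa$. It then has an event $B$ of probability in $[\kappa,1-\kappa]$. Let the population display $x$ at time $1$, with the workers on a most frequent label of $x$, which is constant along a subsequence. Let every monitor set her first digit to $\mathbf 1_{\{Y(1)\in B\}}$. With $\theta=0$, $g=N'/N$, $\Lambda=2$ and $t^*=3$, we obtain \eqref{eq:sun}.

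In the second one, every $H_N(x,\cdot)$ has an atom of mass larger than $1-2\kappa\ge3/4$, and this atom is not the same for all $x$. Two points at distance $1/N$ then have different atoms, so $\omega_N^{1/4}(1/N)\ge1/4$ and $\tau_N(\omega_N^{1/4})\le3$. The game built for Theorem~\ref{th:neg} is the required example, since its workers work. \qed

\begin{remark}
These equilibria are sequentially rational, because workers act only at time $0$ and monitors are always indifferent. They can also be made symmetric. The role of a monitor consists of her default labels, her groups and her deterministic digits, so it takes a bounded number of values. Write it in her initial state, and extract a subsequence along which $M(0)$ converges.
\end{remark}

\section{Standard Signals and Repeated Games}
\label{sec:ex}

\subsection{Thresholds}

In the table below, $x$ is the label distribution, $k_N\ge1$, $0<\sigma_N\le1/2$, and samples are drawn with replacement. Additive noise is independent across the $d$ coordinates. The first five lines have only a private signal, and the last one has only a public signal.

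\begin{corollary}\label{cor:table}
The conclusions of Theorems~\ref{th:neg} and~\ref{th:conv} hold in every game satisfying (A1) if and only if the following conditions are met.
\begin{center}\small\upshape
\begin{tabular}{|c|l|c|c|}
\hline
&Signal&Negligible players&Convergence\\\hline
1&$k_N$ sampled labels&$k_N=N^{o(1)}$&$k_N=N^{o(1)}$\\\hline
2&$k_N$ sampled labels, each replaced by a&$k_N=o(N)$&$k_N=N^{o(1)}$\\
&uniform label with probability $1/2$&&\\\hline
3&$x+\mathcal N(0,\sigma_N^2)$&$\sigma_N\sqrt N\to\infty$&$\sigma_N=N^{-o(1)}$\\\hline
4&$x+\mathrm{Uniform}[-\sigma_N,\sigma_N]$&$\sigma_N=N^{-o(1)}$&$\sigma_N=N^{-o(1)}$\\\hline
5&$x$ with probability $\xi_N$, else nothing&$\xi_N\to0$&$\xi_N\to0$\\\hline
6&public $x+\mathcal N(0,\sigma_N^2)$&$N\sigma_N\to\infty$&never\\\hline
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
In lines 1 to 4, standard total variation estimates give $\omega_N(r)\asymp\min\{1,b_Nr\}$ on $[1/N,1]$, with $b_N$ equal to $k_N$, $\sqrt{k_N}$, $1/\sigma_N$ and $1/\sigma_N$ respectively. Hence $\tau_N(\omega_N)\to\infty$ if and only if $b_N=N^{o(1)}$. Without a public signal $\omega_N^\alpha\le\omega_N$, so this also implies negligibility.

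In lines 1 and 4, the order of $\omega_N(r)$ is attained by an event with $K_N(y,B)=0$ and $K_N(x,B)\ge1/N$. It is the event of seeing a label absent from $y$, or a value outside the support of $K_N(y,\cdot)$. Thus $\omega_N^{1/2}\asymp\omega_N$, and the two conditions coincide.

In lines 2 and 3, the Hellinger distance between $K_N(x,\cdot)$ and $K_N(y,\cdot)$ is at most $Cb_N\norm{x-y}$. Therefore
\[
K_N(x,B)-K_N(y,B)\le2Cb_N\norm{x-y}\sqrt{K_N(x,B)},
\]
and $\omega_N^\alpha(r)=0$ for $r\le\alpha/(2Cb_N\sqrt N)$. If $b_N=o(\sqrt N)$, the number of doublings needed to leave this range from $1/N$ tends to infinity. Otherwise, along a subsequence, $\omega_N(r)\ge\kappa\min\{1,r\sqrt N\}$ for $r\ge1/N$ and some $\kappa>0$. Then \eqref{eq:compare} gives $\omega_N^{\kappa/2}\ge\omega_N/2$, and the amplification time is bounded.

In line 5, $\omega_N(r)=\xi_N$ for $r\ge1/N$, and we use \eqref{eq:compare}. In line 6, the total variation modulus of $H_N$ is of order $\min\{1,r/\sigma_N\}$. So $\omega_N^\alpha$ vanishes up to a distance of order $\alpha\sigma_N$. If $N\sigma_N$ is bounded along a subsequence, then $\omega_N^\alpha(1/N)$ is bounded below along it for small $\alpha$.
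\end{proof}

For repeated games, the positive statements on negligibility in lines 2, 3 and 6 are of the kind provided by \cite{LP,PRU}, since the joint law of the signals hides a deviation. In lines 1 and 4 it never does, and in line 5 it does only if $N\xi_N\to0$.

\begin{remark}
Two harmless signals can be harmful together. Line 5 with $\xi_N=N^{-1/4}$ and line 6 with $\sigma_N=N^{-1/2}$ each make players negligible. When both signals are present, the private one takes the recursion from $1/N$ to order $N^{-1/4}$, and the public one takes it from there to order $1$.
\end{remark}

\subsection{The Folk Theorem Scales Below Noise $N^{-1/2}$}

For Gaussian noise, the threshold $N^{-1/2}$ does not depend on the special games of Section~\ref{sec:ce}. As in \cite{DGG}, a \emph{repeated game} has $\calE=\calA$, the next state of a player is her action, and the cost $c_i(m)$ depends only on her state and on $m$. We take $\calO=\calE$, with $\ell$ the identity. A distribution $m^*$ is a \emph{static equilibrium} if it is supported on the minimizers of $i\mapsto c_i(m^*)$. Let $e_a$ be the Dirac mass at $a$. The second part below is a version of Friedman's theorem \cite{Friedman} in which $\delta$ does not depend on $N$.

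\begin{theorem}\label{th:rep}
Consider a repeated game with continuous costs and the private Gaussian signals of line 3.
\begin{itemize}
\item[(i)] Suppose $\sigma_N\sqrt N\to\infty$. If, along a sequence of approximate equilibria, each $M(t)$ converges in probability to a deterministic $m(t)$, then $m(t)$ is a static equilibrium for every $t\ge1$.
\item[(ii)] Suppose $\sigma_N\sqrt N\to0$. Let $m^*$ be a static equilibrium with cost $v^*$, let $a$ satisfy $v=c_a(e_a)<v^*$, and let $k\ge1$. For every $\delta$ close enough to $1$, there is a sequence of symmetric approximate equilibria whose flow converges, from time $1$ on, to the periodic flow made of $k$ periods at $e_a$ followed by two periods at $m^*$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) From time $1$ on, the average cost tends to $\sum_{t\ge1}\delta^t\sum_im_i(t)c_i(m(t))$. A test player can secure $\sum_{t\ge1}\delta^t\min_ic_i(m(t))$ in the limit. By Theorem~\ref{th:neg}(ii) and Corollary~\ref{cor:table}, the first sum is at most the second. So they agree term by term.

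(ii) Players can add noise to their own signals. We may thus assume that $s=\sigma_N\sqrt N$ satisfies $N^{-1/4}\le s\to0$. Put $\eta=\sqrt s$ and $\theta=(1-\eta)m_a^*+\eta/2$, and fix an action $a'\ne a$. A \emph{reading} is coordinate $a$ of a signal. To \emph{report} a bit, a player draws her action from $m^*$ with probability $1-\eta$. Otherwise she plays $a$ if the bit is $1$ and $a'$ if it is $0$. Play proceeds in cycles.
\begin{enumerate}
\item Play $a$ for $k$ periods.
\item Report $1$ if the sum of the $k$ resulting readings is less than $k$, and $0$ otherwise.
\item Report $1$ if the resulting reading exceeds $\theta+s^{-1/4}N^{-1/2}$, and $0$ otherwise.
\end{enumerate}
If the next reading exceeds $\theta$, draw all future actions independently from $m^*$. If not, start a new cycle.

Let one player use an arbitrary strategy. Consider a cycle that all the others start together, and let $b$ be the number of her deviations in step 1. Given $b$, the first bits of the others are i.i.d. Their mean is $1/2$ if $b=0$. If $b\ge1$, it is at least $1/2+\kappa/(N\sigma_N)$ for some $\kappa>0$ depending on $k$. After the first report, up to an error $O(N^{-1/2})$ in probability, $M_a$ equals $\theta$ in the first case and is at least $\theta+\kappa s^{-1/2}N^{-1/2}$ in the second. The deviator's own report moves $M_a$ by at most $1/N$.

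The threshold of step 3 separates these two values with a margin much larger than $N^{-1/2}$ and $\sigma_N$. So, with probability $1-o(1)$, a fraction $1-o(1)$ of the second bits equal $\mathbf 1_{\{b\ge1\}}$. After the second report, $M_a$ is then below $\theta-\eta/3$ if $b=0$ and above $\theta+\eta/3$ if $b\ge1$, with probability $1-o(1)$. Since $\eta/\sigma_N\ge N^{3/8}$, a union bound shows that all readings fall on the correct side of $\theta$.

Thus, on any fixed horizon and with probability $1-o(1)$ uniformly in the deviation, the others continue to cooperate exactly as long as step 1 is respected. In periods of reporting or punishment, the distribution is $m^*+o(1)$. There the prescribed play costs $v^*+o(1)$, and no action costs less than $v^*-o(1)$. A first deviation in step 1 gains at most $2k\norm c_\infty$ in the current cycle. It loses at least $(v^*-v)\delta^{k+2}/(1-\delta^{k+2})$ afterwards, which is larger when $\delta$ is close to $1$. Letting the horizon grow shows that the best gain from a deviation is $o(1)$.
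\end{proof}

In the prisoner's dilemma of \cite{DGG}, Theorem~\ref{th:rep}(ii) sustains cooperation in all but an arbitrarily small fraction of the periods. It does so even when $N\sigma_N\to\infty$, that is, when the signal of any one player is asymptotically uninformative about a deviation.

\section{Finite Horizon Case}
\label{sec:finite}

Theorems~\ref{th:neg} and~\ref{th:conv} and Corollary~\ref{cor:table} remain true, with the same conditions, for the class of games with a finite horizon and undiscounted costs. The horizon is part of the game and does not depend on $N$. Indeed, the proofs of sufficiency are carried out on a fixed horizon, and the games of Section~\ref{sec:ce} have no cost after time $t^*$.

\section{Conclusions}

For synchronous games observed through a public signal and conditionally i.i.d.\ private signals, the validity of the mean field limit in all games is decided by amplification times. Players are negligible exactly when polls, corrected for their sampling noise, cannot carry the effect of one player to the whole population in a bounded number of steps. Equilibria converge to mean field equilibria exactly when uncorrected polls cannot do so either and the public signal is asymptotically constant. The gap between the two conditions consists of the signals that allow the population to coordinate on a random flow but not to punish an individual.

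Two extensions remain open. In continuous time, the population needs time to move to the distributions at which a kernel is sensitive, so a criterion for a given observation structure should involve their location as well. When private signals share an unobserved shock, the players are no longer conditionally independent given the states and the public signal, and the product formula behind Theorem~\ref{th:neg} is lost.

\end{document}
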